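# One Active Expert per Round: Strongly Adaptive Regret at the Time Cost of Gradient Descent, with Fairness Awareness

Claude

*Autonomous unpublished manuscript*

## Abstract

Strongly adaptive learners compete with the best model on every window of time. The standard ones update logarithmically many experts in each round. The fairness-aware meta-learner FairSAOML of Zhao et al. lets most of its experts sleep, yet it still pays this overhead. We determine how far the cost can be reduced.

For convex Lipschitz losses on a ball in $\mathbb R^d$, we construct a deterministic learner that activates at most one expert and performs $O(d)$ arithmetic operations in every round. On each window of length $\tau$, its regret against comparators of path length $P$ is $O(\sqrt{\tau(\log(eT/\tau)+P)})$. This rate is optimal among learners with $O(\sqrt T)$ static regret. If losses and fairness constraints remain convex after adaptation and a strictly fair initialization is known, the same rate holds with constant signed violation on every window.

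Two lower bounds complete the picture. Any randomized learner whose expected worst-window regret is $O(\sqrt{\tau\log T})$ for all $\tau$ must read $\Omega(d)$ input entries per round on average, even for strongly convex quadratics. Freezing the decision over batches of $b$ rounds, the usual way to save time, loses a factor $\sqrt b$ in regret for convex losses, until the regret becomes linear.

**Keywords:** fairness, online meta-learning, changing environments, sleeping experts, lower bounds

## 1 Introduction

A credit model that runs for years will meet several different populations of applicants. It should be accurate and fair during each of these periods, although nobody announces when a period begins. Strongly adaptive regret [4] expresses the accuracy requirement by comparing the learner with the best model on every window of rounds. Zhao et al. [1] add long-term fairness constraints and task-specific adaptation, and call the resulting measure FairSAR. For their algorithm FairSAOML they state regret $O(\sqrt{\tau\log T})$ and violation $O((\tau T\log T)^{1/4})$ on windows of length $\tau$.

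Much of their design concerns running time. Their geometric interval sets reduce the number of experts from $t$ to about $\log t$. Moreover, the expert at level $k$ is activated only once in $2^k$ rounds and sleeps in between, so about two experts are active in an average round. Nevertheless, every weight is recomputed in every round, and the cost remains of order $d\log t$.

This schedule raises a question: can sleeping experts be left entirely untouched at no loss in regret? The difficulty is that an expert which sleeps for $b$ rounds wakes up to a gradient sum of norm up to $b$. Its regret then depends on a variance of $b^2$ instead of $b$.

We remove this difficulty by letting each sleeping expert leave behind a vector and one scalar *slope*. The slope says how the vector should move with the feedback that arrives during the sleep. This movement earns back the excess variance. Slopes add, so all sleeping experts can be moved by a single vector operation.

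Our contributions are as follows.

- **Optimal regret in $O(d)$ time.** For convex Lipschitz losses, the algorithm OneAwake has regret $O(\sqrt{\tau(\log(eT/\tau)+P)})$ on every window. Each round uses one gradient, one projection onto the domain and $O(d)$ further operations. The horizon need not be known (Theorem 1). To our knowledge, neither $O(\sqrt{\tau\log T})$ adaptive regret nor $O(\sqrt{T(1+P)})$ dynamic regret for unknown $P$ was previously attained in $O(d)$ time, even amortized. For $N$ actions, the same construction takes $O(N)$ time (Corollary 1).
- **Fairness at the same cost.** Given convexity after adaptation and a known strictly fair initialization, the rate persists and the signed violation is $O(1)$ on every window (Theorem 2).
- **No further speed-up.** The regret guarantee of [1] forces $\Omega(d)$ input reads per round on average, even with randomization and free computation (Theorem 3).
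- **Batching does not suffice.** For convex losses, freezing decisions for $b$ rounds costs a factor $\sqrt b$. The case $b=1$, which is essentially known, shows that our rate is optimal among learners with $O(\sqrt T)$ static regret (Theorem 4).

Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 describes the algorithm, Section 5 analyzes it, and Section 6 proves the lower bounds. Section 7 concludes.

## 2 Related Work

**Changing environments in online learning.** Adaptive regret was introduced in [3] and strengthened in [4]. The rate $O(\sqrt{\tau\log T})$ is due to Jun et al. [5]. Dynamic regret goes back to Zinkevich [2], and its optimal rate $\Theta(\sqrt{T(1+P)})$ was found in [6]. Guarantees against moving comparators on every window appear in [7, 8]. Recent work studies the relation between the two measures [12] and adds movement costs [13].

**Efficient non-stationary learning** has been pursued in three ways. Zhao, Xie, Zhang and Zhou [9] use one gradient and one projection per round, but still update at least logarithmically many vectors. Lu and Hazan [10] use $O(\log\log T)$ experts, at the price of a regret exponent above $1/2$. Closest to our aim, Jacobsen and Cutkosky [11] obtain $O(d)$ amortized time for dynamic regret by updating once every $\log T$ rounds, which adds logarithmic factors to the regret. Theorem 4 shows that such a loss is inherent in batching.

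**Fairness-aware online meta-learning** [1] combines online meta-learning [17] with long-term constraints [14, 15, 16]. Our treatment of the constraints uses two familiar devices, an exact penalty and mixing with a strictly feasible point. Its role is to carry the speed-up over to FairSAR.

**Techniques.** We borrow the following ideas.

- The sleeping schedule is a staggered version of the one in [1].
- The lifting to a cone is from [18], and the adding of predictions is from [19].
- The trimming of feedback is from [8] and, for finitely many actions, from [20].
- Scores reflected at zero occur in regret matching$^+$ [21], and potentials that are flat at zero occur in [22].
- Inner products between gradients are used to account for delay in [23].

The new ingredient is the scalar slope. It pays both for an expert's stale model and for its stale weight, and it can be aggregated without visiting the experts.

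## 3 Preliminaries

### 3.1 Notations

Norms are Euclidean, $[a]_+=\max\{a,0\}$, and $\Pi_C$ is the projection onto $C$.

| Notation | Description |
|---|---|
| $\mathbb K$, $\mathcal B=S\mathbb K$ | Unit ball of $\mathbb R^d$, and the parameter domain |
| $I=[r,s]$, $\tau$ | A window of rounds and its length |
| $P=\sum_{t=r+1}^s\lVert u_t-u_{t-1}\rVert$ | Path length of the comparators on $I$ |
| $\hat u=(1,u)$ | Lift of $u\in\mathbb R^d$ to $\mathbb R^{1+d}$ |
| $z'$ | Last $d$ coordinates of $z\in\mathbb R^{1+d}$ |
| $y_k,R_k,\eta_k$ | Model, score and step size of expert $E_k$ |

Real arithmetic, comparisons, square roots, exponentials and finding the lowest set bit of the round index each count as one operation.

### 3.2 Constraints for Group Fairness

For a linear score, the demographic parity constraint of [1] is $g(\theta,\mathcal D)=|\langle\alpha_{\mathcal D},\theta\rangle|-\epsilon\le0$. Here $\alpha_{\mathcal D}$ is the difference between the mean feature vectors of the two protected groups. We allow $m$ general constraints $g_1,\dots,g_m$.

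### 3.3 Fairness-Aware Online Learning

In round $t$ the learner chooses $\theta_t\in\mathcal B$. A task then arrives. A base learner $\mathcal G_t$ adapts $\theta_t$ on the task's support set, and the result is evaluated on its validation set $\mathcal D_t^V$. We write

$$
\ell_t(\theta)=f_t(\mathcal G_t(\theta),\mathcal D_t^V),\qquad c_t(\theta)=\max_{i\le m}g_i(\mathcal G_t(\theta),\mathcal D_t^V).
$$

## 4 Methodology

### 4.1 Settings and Problem Formulation

The goal in [1] is to control

$$
\mathrm{FairSAR}(T,\tau)=\max_{I\subseteq[T],\,|I|=\tau}\Big(\sum_{t\in I}\ell_t(\theta_t)-\min_{u\in\Theta}\sum_{t\in I}\ell_t(u)\Big)
$$

together with the signed sum of each constraint over each window. We take $\Theta$ to consist of initializations that are fair after adaptation, which is the property of the comparator used in the analysis of [1].

We first solve a linear problem. On a nonempty closed convex set $\mathcal X\subseteq\mathcal B$, the learner outputs $\phi_t$ and receives an arbitrary vector $\nabla_t$ with $\|\nabla_t\|\le L$. It must keep $\sum_{t\in I}\langle\nabla_t,\phi_t-u_t\rangle$ small. This sum bounds the regret for convex losses when $\nabla_t$ is a subgradient at $\phi_t$.

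### 4.2 Intervals

For $k\ge1$, expert $E_k$ is created at the start of round $4^{k-1}$. The number $K_t$ of experts in round $t$ therefore satisfies

$$
t<4^{K_t}\le4t. \tag{1}
$$

Once created, $E_k$ is *active* at the end of each round whose index is an odd multiple of $2^{k-1}$. At all other times it *sleeps*. Thus at most one expert is active in any round. The activations of $E_k$ divide its lifetime into *intervals* of at most $2^k$ rounds.

### 4.3 Learning Experts

The experts work in $\mathbb R^{1+d}$. In round $t$, each proposes a vector $w_{k,t}$, and all then receive the same feedback $z_t$ with $\|z_t\|\le1$.

Expert $E_k$ has step size $\eta_k=2^{-k-3}$, a model $y_k\in\mathbb K$ and a score $R_k\ge0$. The model and score start at zero and change only on activation. They determine an intercept and a slope,

$$
A_k=8^k\eta_k\sinh(R_k)\,\hat y_k,\qquad H_k=8^{k+1}\eta_k^2\cosh(R_k).
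$$

If the current interval began in round $t_0$, the proposal is

$$
w_{k,t}=A_k+H_k\sum_{j=t_0}^{t-1}z_j. \tag{2}
$$

At the end of an interval $J$, the expert forms $\Delta=\sum_{t\in J}z_t$ and $v=\sum_{t\in J}\|z_t\|^2$, and sets

$$
\begin{gathered}
\xi=\eta_k\langle\Delta,\hat y_k\rangle+\tfrac12\eta_k^2\|\Delta\|^2-5\eta_k^2v,\\
R_k\leftarrow[R_k+\xi]_+,\qquad y_k\leftarrow\Pi_{\mathbb K}(y_k+\eta_k\Delta').
\end{gathered} \tag{3}
$$

We call this collection of experts the *ensemble*. Its output is $w_t=\sum_{k\le K_t}w_{k,t}$.

### 4.4 Learning at the Meta Level

For vectors $a$ and $n$, define

$$
\operatorname{trim}(a,n)=a-\frac{[\langle a,n\rangle]_+}{\|n\|^2}\,n,\qquad \operatorname{trim}(a,0)=a.
$$

Let $p_t$ be the projection of $w_t$ onto the cone $\mathcal C=\{\lambda\hat x:\lambda\ge0,\ x\in\mathbb K\}$. This takes $O(d)$ time. Indeed, the projection of $w=(w_0,w')$ is $w$ if $\|w'\|\le w_0$, is $0$ if $\|w'\|\le-w_0$, and is $\frac12(w_0+\|w'\|)(1,w'/\|w'\|)$ otherwise.

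Write $p_t=\lambda_t\hat x_t$, with $x_t=0$ if $p_t=0$. The output and the feedback are

$$
\begin{gathered}
\phi_t=\Pi_{\mathcal X}(Sx_t),\qquad h_t=\operatorname{trim}(-\nabla_t/L,\ Sx_t-\phi_t),\\
z_t=\operatorname{trim}\big(\tfrac12(-\langle h_t,x_t\rangle,\,h_t),\ w_t-p_t\big).
\end{gathered} \tag{4}
$$

### 4.5 An Efficient Algorithm: OneAwake

The proposals of sleeping experts are never computed. We maintain their sum $w$, the total slope $H$, and two running totals $Z$ and $U$.

> **Algorithm 1 (OneAwake).** Start with $w=Z=0$ and $H=U=0$. In round $t$:
>
> 1. If $t=4^{k-1}$ for some $k$, create $E_k$, store $(Z_k,U_k)=(Z,U)$, and add $H_k$ to $H$.
> 2. With $w_t=w$, output $\phi_t$, receive $\nabla_t$, and compute $z_t$ by (4).
> 3. Set $w\leftarrow w+Hz_t$, $\ Z\leftarrow Z+z_t$ and $U\leftarrow U+\|z_t\|^2$.
> 4. Find the $k$ for which $t$ is an odd multiple of $2^{k-1}$. If $E_k$ exists:
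>    - set $\Delta=Z-Z_k$ and $v=U-U_k$;
>    - subtract $A_k+H_k\Delta$ from $w$, and $H_k$ from $H$;
>    - apply (3), then add the new $A_k$ to $w$ and the new $H_k$ to $H$;
>    - store $(Z_k,U_k)=(Z,U)$.

By (2), step 3 advances all proposals at once. Steps 1 and 4 each insert or replace a single term. By induction, $w=\sum_kw_{k,t}$ and $H=\sum_kH_k$ whenever step 2 is reached. Apart from the projection onto $\mathcal X$, every step takes $O(d)$ operations.

## 5 Analysis

The following assumptions are needed only for Theorem 2.

**Assumption 1 (Convexity after adaptation).** The functions $\ell_t$ and $g_i(\mathcal G_t(\cdot),\mathcal D_t^V)$ are convex on $\mathcal B$, and the subgradients supplied to the learner have norm at most $L$.

**Assumption 2 (Strictly fair initialization).** The learner knows $\theta^\circ\in\mathcal B$ and $\kappa\in(0,2LS]$ such that $c_t(\theta^\circ)\le-\kappa$ for all $t$.

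The analysis in [1] also rests on convexity after adaptation. It holds for a sufficiently small gradient step on Lipschitz, smooth, strongly convex functions with Lipschitz Hessians [17, Theorem 1]. It also holds for convex functions and an affine base learner.

Assumption 2 is not made in [1]. For the constraint of Section 3.2 it holds at $\theta^\circ=0$ with margin $\epsilon/2$, provided that adaptation moves the origin by at most $\epsilon/(2\|\alpha_{\mathcal D}\|)$.

**Theorem 1.** *OneAwake uses one projection onto $\mathcal X$ and $O(d)$ further operations in every round. Let $I=[r,s]$ be any window, and let $u_r,\dots,u_s\in\mathcal X$ have path length $P$. For any $V$ with $\max\{1,\sum_{t\in I}\|\nabla_t\|^2/L^2\}\le V\le s$,*

$$
\sum_{t\in I}\langle\nabla_t,\phi_t-u_t\rangle\le400\,LS\big(\sqrt{V\Lambda}+\Lambda\big),\qquad \Lambda=\ln\frac{es}{V}+\frac PS .
$$

*In particular, the left side is at most $800\,LS\sqrt{\tau(\ln(es/\tau)+P/S)}$.*

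**Theorem 2.** *Under Assumptions 1 and 2, there is a deterministic learner with the following guarantee. For every window $I=[r,s]$ and all $u_t\in\mathcal B$ with $c_t(u_t)\le0$,*

$$
\sum_{t\in I}\big(\ell_t(\theta_t)-\ell_t(u_t)\big)\le O\Big(\frac{L^2S^2}{\kappa}\sqrt{\tau\big(\ln\tfrac{es}{\tau}+\tfrac PS\big)}\Big),\qquad \sum_{t\in I}c_t(\theta_t)\le2LS .
$$

*Each round uses the $m$ constraint values at $\theta_t$, two subgradients at $\theta_t$, and $O(d+m)$ operations.*

For the analysis, let $R_{k,t}$ be the score that (3) would give $E_k$ if its current interval ended with round $t$. At an activation, this is the actual new score. The first lemma shows that the slope pays for the sleep.

**Lemma 1.** *Let $J$ be an initial segment of an interval of $E_k$, ending in round $t$. Let $R$ be the score at the start of that interval. Then*

$$
8^k(\cosh R_{k,t}-\cosh R)\le\sum_{j\in J}\langle w_{k,j},z_j\rangle+5\cdot8^k\eta_k^2|J|.
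$$

*Proof.* Form $\Delta$, $v$ and $\xi$ from $J$, and drop the index $k$ from $\eta_k$ and $y_k$. Since $|J|\le2^k$,

$$
a:=\eta\|\Delta\|\le\tfrac18,\qquad q:=\eta^2v\le\tfrac1{128}.
$$

Using $\|\hat y\|\le\sqrt2$, we get $|\xi|\le\frac32a+5q<\frac14$. Hence $\xi^2\le\frac92a^2+50q^2\le\frac92a^2+\frac12q$.

Between $R$ and $R+\xi$, the function $\cosh$ is at most $e^{1/4}\cosh R\le\frac43\cosh R$. Taylor's theorem gives

$$
\cosh R_{k,t}\le\cosh(R+\xi)\le\cosh R+\xi\sinh R+(3a^2+q/3)\cosh R .
$$

Since $R\ge0$, we have $\cosh R-1\le\sinh R\le\cosh R$. Therefore

$$
\xi\sinh R\le\eta\langle\Delta,\hat y\rangle\sinh R+(a^2/2-5q)\cosh R+5q .
$$

Combining the two displays,

$$
\cosh R_{k,t}-\cosh R\le\eta\langle\Delta,\hat y\rangle\sinh R+4(a^2-q)\cosh R+5q. \tag{5}
$$

Now $2\sum_{i<j}\langle z_i,z_j\rangle=\|\Delta\|^2-v$, where $i$ and $j$ range over $J$. So by (2), the first two terms on the right of (5) add up to exactly $8^{-k}\sum_{j\in J}\langle w_{k,j},z_j\rangle$. Finally, $q\le\eta^2|J|$. ∎

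Theorem 1 needs a single ensemble. To cover Corollary 1 as well, we allow several copies.

**Lemma 2.** *Suppose that $N$ copies of the ensemble receive feedback satisfying*

$$
\sum_{i=1}^N\langle w_t^{(i)},z_t^{(i)}\rangle\le0\quad\text{for every }t. \tag{6}
$$

*Then, in each copy, $R_{k,t}\le(K_t-k)\ln8+\ln(4N)$ for all $t$ and all $k\le K_t$.*

*Proof.* Apply Lemma 1 to every interval of $E_k$ up to round $t$, cutting the last one at $t$. The left sides telescope from $\cosh0=1$. Sum over experts and copies. By (6), the inner products have a nonpositive total. By (1), $\eta_k^2t\le4^{K_t-k}/64$. Thus

$$
\sum_{i}\sum_{k\le K_t}8^k\cosh R^{(i)}_{k,t}\le N\sum_{k\le K_t}8^k\Big(1+\frac5{64}4^{K_t-k}\Big)\le N8^{K_t}\Big(\frac87+\frac{10}{64}\Big)\le2N8^{K_t}.
$$

Keep one term on the left and use $e^R\le2\cosh R$. ∎

The next lemma shows that a small score certifies small regret on every window.

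**Lemma 3.** *Let $I=[r,s]$ with $r\ge4^{k-1}$, and let $u_r,\dots,u_s\in\mathbb K$ have path length at most $P$. Then*

$$
\sum_{t\in I}\langle z_t,\hat u_t\rangle\le\frac{R_{k,s}+3+3P}{\eta_k}+5\eta_k\sum_{t\in I}\|z_t\|^2 .
$$

*Proof.* Write $\eta=\eta_k$. Let $J_1,\dots,J_n$ be the intervals of $E_k$ that start in $I$, with the last one cut at $s$. At most $2^k$ rounds of $I$ lie outside them, and these contribute at most $\sqrt2\cdot2^k\le1/\eta$. This settles the case $n=0$.

Let $\bar u_j$ be the comparator in the first round of $J_j$. Replacing $u_t$ by $\bar u_j$ throughout each $J_j$ changes the total by at most $2^kP\le P/\eta$.

Let $y^j$ be the model held during $J_j$. Let $\Delta_j$, $v_j$, $\xi_j$ and $y^{j+1}$ be the results of applying (3) to $J_j$. Since projection is nonexpansive,

$$
\|y^{j+1}-\bar u_j\|^2\le\|y^j-\bar u_j\|^2+2\eta\langle\Delta_j',y^j-\bar u_j\rangle+\eta^2\|\Delta_j\|^2 .
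$$

By the definition of $\xi_j$, this rearranges to

$$
\eta\langle\Delta_j,(1,\bar u_j)\rangle\le\xi_j+5\eta^2v_j+\tfrac12\big(\|y^j-\bar u_j\|^2-\|y^{j+1}-\bar u_j\|^2\big).
$$

Sum over $j$. The last terms total at most $2+2P$, because $\|y^1-\bar u_1\|\le2$ and

$$
\|y^j-\bar u_j\|^2-\|y^j-\bar u_{j-1}\|^2\le4\|\bar u_j-\bar u_{j-1}\|.
$$

The score is nonnegative before $J_1$, and its increment over $J_j$ is at least $\xi_j$. Hence $\sum_j\xi_j\le R_{k,s}$. Adding the contributions proves the claim. ∎

**Lemma 4.** *Assume (6) and fix one copy. Let $I=[r,s]$ be any window, and let $u_r,\dots,u_s\in\mathbb K$ have path length $P$. Suppose $\max\{1,\sum_{t\in I}\|z_t\|^2\}\le V\le s$, and put $\Lambda=\ln(eNs/V)+P$. Then*

$$
\sum_{t\in I}\langle z_t,\hat u_t\rangle\le200\big(\sqrt{V\Lambda}+\Lambda\big).
$$

*Proof.* Note that $\Lambda\ge1$. Let $k$ be the least positive integer with $4^k\ge V/\Lambda$. Then

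$$
1/\eta_k\le16\max\{1,\sqrt{V/\Lambda}\},\qquad 5\eta_kV\le\sqrt{V\Lambda}. \tag{7}
$$

Split $I$ into the early pieces $I\cap[4^{j-1},4^j)$ for $1\le j<k$ and the final piece $I\cap[4^{k-1},\infty)$. Discard empty pieces.

On the $j$th early piece $K_t=j$, so Lemma 2 gives $R_{j,t}\le\ln(4N)$. The piece has at most $4^j=1/(64\eta_j^2)$ rounds. By Lemma 3 for $E_j$, it contributes at most

$$
\big(\ln(4N)+3+3P+\tfrac5{64}\big)/\eta_j\le5\Lambda/\eta_j .
$$

The early pieces therefore contribute at most $5\Lambda/\eta_k$ in total.

On the final piece we use $E_k$. By (1), $4^{K_s-k}\le4s\Lambda/V$. Lemma 2 and $\ln\Lambda\le\Lambda-1$ give

$$
R_{k,s}+3+3P\le\tfrac32\ln\frac{4s\Lambda}V+\ln(4N)+3+3P\le6.5+4.5(\Lambda-1)\le7\Lambda .
$$

By Lemma 3, the sum over all of $I$ is at most $12\Lambda/\eta_k+5\eta_kV$. Now apply (7). ∎

**Proof of Theorem 1.** The running time was established in Section 4.5. For the regret, we use the following fact from [8]. Let $C$ be closed and convex, $p=\Pi_C(w)$, $n=w-p$ and $\tilde a=\operatorname{trim}(a,n)$. Then

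$$
\|\tilde a\|\le\|a\|,\qquad\langle\tilde a,n\rangle\le0,\qquad\langle a,u-p\rangle\le\langle\tilde a,u-p\rangle\quad(u\in C). \tag{8}
$$

The first two statements hold because $\tilde a$ is the projection of $a$ onto the halfspace $\{x:\langle x,n\rangle\le0\}$. The third follows from $\langle n,u-p\rangle\le0$.

Applying (8) to $\mathcal X$ gives, for $u\in\mathcal X$,

$$
\langle\nabla_t,\phi_t-u\rangle\le L\langle h_t,u-\phi_t\rangle\le L\langle h_t,u-Sx_t\rangle .
$$

Next apply (8) to $\mathcal C$ with $a=\frac12(-\langle h_t,x_t\rangle,h_t)$. This vector is orthogonal to $p_t$. So is $w_t-p_t$, because $\mathcal C$ is a cone. Hence $\langle z_t,p_t\rangle=0$, and (8) yields

$$
\langle w_t,z_t\rangle\le0,\qquad \tfrac12\langle h_t,u/S-x_t\rangle\le\langle z_t,(1,u/S)\rangle,\qquad\|z_t\|\le\|\nabla_t\|/L .
$$

Thus (6) holds with $N=1$, and $\langle\nabla_t,\phi_t-u_t\rangle\le2LS\langle z_t,(1,u_t/S)\rangle$. Lemma 4 gives the first bound.

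For the second bound take $V=\tau$. If $\Lambda\le\tau$, then $\Lambda\le\sqrt{\tau\Lambda}$. Otherwise the trivial bound $2LS\tau$ suffices. ∎

**Proof of Theorem 2.** Put $D=2LS$. Run OneAwake on $\mathcal X=\mathcal B$ with gradient bound $2LD/\kappa$. Starting from $\beta_1=0$, play

$$
\theta_t=(1-\beta_t)\phi_t+\beta_t\theta^\circ .
$$

Let $\nabla\ell_t$ and $\nabla c_t$ be subgradients at $\theta_t$, the latter taken from a largest constraint. Define the affine minorant $\bar c_t(\theta)=c_t(\theta_t)+\langle\nabla c_t,\theta-\theta_t\rangle$, and put $\nu_t=[\bar c_t(\phi_t)]_+$. Set

$$
\nabla_t=\nabla\ell_t+\frac D\kappa\mathbf 1\{\nu_t>0\}\nabla c_t,\qquad \beta_{t+1}=\beta_t\Big(1-\frac\kappa D\Big)+(1-\beta_t)\frac{\nu_t}D .
$$

Since $\kappa\le D$, we have $\|\nabla_t\|\le2LD/\kappa$. Since $\bar c_t(\theta^\circ)\le-\kappa$, we have $\nu_t\le D$, and so $\beta_t\in[0,1]$ by induction. Moreover,

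$$
c_t(\theta_t)=\bar c_t(\theta_t)\le(1-\beta_t)\nu_t-\beta_t\kappa=D(\beta_{t+1}-\beta_t).
$$

Summing over $I$ gives $\sum_{t\in I}c_t(\theta_t)\le D$. The last equality also gives $\kappa\sum_{t\in I}\beta_t\le\sum_{t\in I}\nu_t+D$.

By convexity, $\ell_t(\theta_t)-\ell_t(u_t)\le\langle\nabla\ell_t,\phi_t-u_t\rangle+D\beta_t$. Since $\bar c_t(u_t)\le0$, we have $\nu_t\le\mathbf 1\{\nu_t>0\}\langle\nabla c_t,\phi_t-u_t\rangle$. Together these imply

$$
\sum_{t\in I}\big(\ell_t(\theta_t)-\ell_t(u_t)\big)\le\sum_{t\in I}\langle\nabla_t,\phi_t-u_t\rangle+D^2/\kappa .
$$

Theorem 1 finishes the proof, since projecting onto a ball takes $O(d)$ time. ∎

The construction also removes the logarithmic overhead in the finite-action setting of [4, 5].

**Corollary 1.** *Consider $N$ actions with losses in $[0,1]$. A learner can choose distributions over them in $O(N)$ time in every round so that, on every window $[r,s]$, its regret against each action is $O(\sqrt{\tau\ln(eNs/\tau)})$.*

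*Proof.* Run one ensemble with $d=0$ for each action. Give action $i$ probability proportional to $[w_t^{(i)}]_+$, and use the uniform distribution if all these numbers vanish. Let $\delta_{t,i}\in[-1,1]$ be the learner's mean loss minus the loss of action $i$. Feed $z_t^{(i)}=\delta_{t,i}$ if $w_t^{(i)}>0$, and $z_t^{(i)}=[\delta_{t,i}]_+$ otherwise.

Since $\sum_i[w_t^{(i)}]_+\delta_{t,i}=0$, condition (6) holds. Also $\delta_{t,i}\le z_t^{(i)}$. Apply Lemma 4 with $P=0$ and $V=\tau$, using the trivial bound $\tau$ when $\Lambda>\tau$. ∎

**Discussion for Upper Bounds.** The table compares orders of growth, with problem constants suppressed and a ball as the domain. The first row lists the bounds stated in [1]. The violation bound in the last row uses Assumptions 1 and 2.

| Algorithm | Regret on a window | Violation | Time per round |
|---|---|---|---|
| FairSAOML [1] | $\sqrt{\tau\log T}$ | $(\tau T\log T)^{1/4}$ | $d\log T$ |
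| CBCE [5] | $\sqrt{\tau\log T}$ | – | $d\log T$ |
| AOA [7] | $\sqrt{\tau(\log T+P)}$ | – | $d\log^2T$ |
| Cutkosky [8] | $\sqrt{\tau(1+P)}\,\mathrm{polylog}\,T$ | – | $d\log T$ |
| Lu and Hazan [10] | $\tau^{(1+\varepsilon)/2}\,\mathrm{polylog}\,T$ | – | $d\varepsilon^{-1}\log\log T$ |
| CBCE, batched as in [11] | $\sqrt\tau\log T$ | – | $d$, amortized |
| This paper | $\sqrt{\tau(\log(eT/\tau)+P)}$ | $1$ | $d$, worst case |

**Complexity.** The saving is in time. OneAwake still stores $O(d\log t)$ numbers, but it accesses only $O(d)$ of them in any round. We have not optimized the numerical constants.

## 6 Lower Bounds

Throughout this section the domain is $\mathbb K$, the base learner is the identity, and the only constraint is $\|\theta\|^2-1\le0$. Every decision is then fair, so the bounds hold whatever violation is allowed. Learners may be randomized, and the losses are fixed in advance.

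### 6.1 The Time per Round

A learner might try to beat $O(d)$ by skipping tasks or sampling coordinates, and spend the factor $\log T$ in the guarantee on the sampling noise. The maximum over windows in FairSAR prevents this.

Consider the losses $\ell_t(\theta)=\frac12\|\theta\|^2+\langle a_t,\theta\rangle$ with $\|a_t\|\le1$. They satisfy the smoothness and strong convexity assumptions of [1]. After playing $\theta_t$, the learner may read entries of $a_1,\dots,a_t$ one at a time. Everything else, including the output of decisions, is free.

**Theorem 3.** *Let $b\ge64$, $M=\lfloor T/\tau\rfloor-1\ge2^{11}$ and $\tau\le\frac b{64}\log_2M$. Suppose a learner reads at most $dT/b$ entries in expectation on every sequence. Then on some sequence*

$$
\mathbb E\,\mathrm{FairSAR}(T,\tau)\ge\tau/128 .
$$

*Consequently, let $C\ge1$ and let $T$ be large enough in terms of $C$. If a learner guarantees $\mathbb E\,\mathrm{FairSAR}(T,\tau)\le C\sqrt{\tau\log_2T}$ for all $\tau$, then on some sequence it reads more than $2^{-22}C^{-2}dT$ entries in expectation.*

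*Proof.* Divide the first $M\tau$ rounds into $M$ windows of length $\tau$, and set $a_t=0$ afterwards. The final $\tau$ rounds ensure that FairSAR is nonnegative.

Generate the $M$ windows independently. With probability $1/2$ a window is *quiet*, and all its vectors are zero. Otherwise draw a uniform coordinate $i$, a uniform sign $\sigma$ and fair bits $\chi_t\in\{0,1\}$, all independent, and set $a_t=\sigma\chi_te_i$.

Condition on the learner's random seed and on all windows before the $j$th. This determines the *quiet run*, namely what the learner does during window $j$ if that window is quiet. Let $Q_j$ be the number of entries of window $j$ that this run reads. Call the window *lazy* if $Q_j\le16d\tau/b$.

The window is quiet with conditional probability $1/2$. Since $T\le2M\tau$,

$$
\sum_j\mathbb EQ_j\le2dT/b\le4dM\tau/b .
$$

The expected number of windows that are not lazy is thus at most $M/4$. With probability at least $1/2$, at least $M/2$ windows are lazy.

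Fix a history that makes window $j$ lazy. Say that the window *fails* if the following five events all occur. Each stated probability is conditional on the preceding events.

1. The window is not quiet. This has probability $1/2$.
2. The quiet run reads at most $32\tau/b\le\tau/2$ of the window's entries in coordinate $i$. By Markov's inequality, this has probability at least $1/2$.
3. The bits $\chi_t$ at those entries are all zero. This has probability at least $2^{-32\tau/b}\ge M^{-1/2}$.
4. At least half of the remaining bits equal one. This has probability at least $1/2$.
5. The decisions $\theta_t$ of the quiet run satisfy $\sigma\sum_t\chi_t\langle e_i,\theta_t\rangle\ge0$. Since $\sigma$ is independent of events 1–4, this has probability at least $1/2$.

If the window fails, every read returns the same answer as in the quiet run, so the two runs coincide on the window. The learner's loss there is nonnegative by event 5. Since $\sum_t\chi_t\ge\tau/4$, the comparator $-\sigma e_i/4$ has loss at most $\tau/32-\tau/16$. The regret on the window is therefore at least $\tau/32$.

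Each lazy window fails with conditional probability at least $\pi=1/(16\sqrt M)$. Let $n_j$ count the lazy windows among the first $j$. Then

$$
\mathbf 1\{\text{none of the first $j$ windows fails}\}\,(1-\pi)^{-n_j}
$$

is a supermartingale. So the probability of having at least $M/2$ lazy windows and no failure is at most $(1-\pi)^{M/2}\le e^{-\sqrt M/32}\le1/4$. Some window therefore fails with probability at least $1/4$. Averaging over the sequence proves the first claim.

For the second claim, take $b=2^{22}C^2$ and $\tau=\lceil2^{15}C^2\log_2T\rceil$. For large $T$ the conditions on $b$, $M$ and $\tau$ hold, while $\tau/128>C\sqrt{\tau\log_2T}$. ∎

### 6.2 The Regret and the Price of Batching

Call a learner *$b$-batched* if its decision is constant on each consecutive batch of $b$ rounds. Every learner is $1$-batched.

For $b=1$, part (i) below is the dynamic regret lower bound of [6]. Part (ii) is a standard change-of-measure argument; see [24, 25] and, for a close recent statement, [26, Theorem V.3]. We include short proofs to track the dependence on $b$.

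**Theorem 4.** *Let $b$ divide $\tau$ and let $\tau$ divide $T$. Consider a $b$-batched learner and linear losses with gradients of norm one.*

*(i) For every $P\ge0$, some sequence forces expected regret at least $\frac14\min\{\tau,\sqrt{b\tau(1+P)}\}$ on $[1,\tau]$ against comparators of path length at most $P$.*

*(ii) Suppose the expected static regret on $[T]$ is always at most $R_0$, and $\rho:=(T/R_0)\sqrt{b/\tau}\ge16$. Then some sequence forces expected regret at least $\frac16\min\{\tau,\sqrt{b\tau\ln\rho}\}$ against a fixed comparator on some window of length $\tau$.*

*Proof.* Put $n=\tau/b$. Use the losses $\ell_t(\theta)=-\sigma_t\langle e_1,\theta\rangle$, where the signs $\sigma_t$ are constant within a batch and independent across batches. The number $x_t=\langle e_1,\theta_t\rangle$ is then independent of $\sigma_t$.

(i) Take unbiased signs, so that the learner's expected loss is zero. Divide the first $n$ batches into $M=\min\{n,1+\lfloor P/2\rfloor\}$ consecutive groups, each with at least $n/(2M)$ batches. On each group let the comparator be the better of $\pm e_1$. Its path length is at most $2(M-1)\le P$. By Khintchine's inequality, its expected gain is at least $Mb\sqrt{n/(4M)}=\frac12\sqrt{b\tau M}$. Since $M\ge\min\{n,(1+P)/3\}$, the claim follows.

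(ii) Let $\gamma=\min\{\frac12,\sqrt{\ln\rho/(8n)}\}$, so that $\gamma\ge1/(2\sqrt n)$. Under $\mathbb P$, give every sign mean $\gamma$. Comparison with $e_1$ shows that $\gamma\sum_t\mathbb E_{\mathbb P}(1-x_t)\le R_0$. Hence one of the $T/\tau$ consecutive windows, say $I$, satisfies

$$
\mathbb E_{\mathbb P}Y\le\frac{R_0}{2\gamma T}\le\frac1\rho,\qquad\text{where }Y=\frac1{2\tau}\sum_{t\in I}(1-x_t)\in[0,1].
$$

Under $\mathbb Q$, change the mean of the signs in $I$ to $-\gamma$. Then

$$
\mathrm{KL}(\mathbb Q\|\mathbb P)=n\gamma\ln\frac{1+\gamma}{1-\gamma}\le4n\gamma^2\le\tfrac12\ln\rho .
$$

Data processing, applied to a coin with success probability $Y$, gives $\mathrm{KL}(\mathbb Q\|\mathbb P)\ge(\mathbb E_{\mathbb Q}Y)\ln\rho-\ln2$. Therefore $\mathbb E_{\mathbb Q}Y\le3/4$. Under $\mathbb Q$, the expected regret on $I$ against $-e_1$ is $2\gamma\tau(1-\mathbb E_{\mathbb Q}Y)\ge\gamma\tau/2$, which is at least the stated bound.

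In both parts, averaging yields a fixed sequence. ∎

Take $b=1$ and $R_0=O(\sqrt T)$. Parts (i) and (ii) together give a lower bound of order $\min\{\tau,\sqrt{\tau(\ln(eT/\tau)+P)}\}$, with part (i) covering bounded $T/\tau$. This matches Theorem 1.

Now take $b=\Theta(\log T)$, the batch length that brings logarithmically many experts down to $O(d)$ amortized time. If the static regret is $\tilde O(\sqrt T)$, part (ii) forces regret $\Omega(\sqrt\tau\log T)$ for $\log^2T\le\tau\le T^{0.9}$. So batching cannot preserve the rate $\sqrt{\tau\log T}$ for convex losses.

## 7 Conclusion

For convex Lipschitz losses on a ball, the regret guarantee stated for FairSAOML costs $\Theta(d)$ operations per round. The upper bound is deterministic and holds in every round. The lower bound allows randomization and amortization. One scalar slope per expert makes a sleeping schedule like that of [1] lossless up to constants. With convex constraints and a strictly fair initialization, it is also compatible with constant signed violation on every window.

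Theorem 4 concerns general convex losses. With a fixed modulus of strong convexity, logarithmic regret on every window is possible [3], and we do not address whether that smaller rate can be reached in $O(d)$ time.
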